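\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\Chat}{\widehat{\mathfrak C}}

\title{Dictionary Learning without Separation:\\
Sharp Rates in High Dimension and\\ Locally Optimal Physical-Support Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When atoms of a dictionary nearly coincide, unlabeled sparse mixtures reveal them slowly. The known sharp rates for this problem fix the dimension and the number of atoms, and their exponent deteriorates with the size of the whole dictionary.

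We let the dimension $q$ grow, let the number of atoms $n$ be as large as a fixed power of $q$, and let the activation probability $p$ tend to zero, keeping the signal covariance bounded. Atoms may repeat, subject to a crowding bound under which at most $m$ can collide in one place. The amplitude distribution, the gains and the Gaussian noise covariance are unknown. For $m\ge2$, we prove that the minimax error for recovering every atom from $N$ samples is of order
\[
1\wedge\Big\{\Big(\frac{q}{Np^2}\Big)^{1/4}+\Big(\frac{\log n}{Np^2}\Big)^{1/(2m)}\Big\}.
\]
The costs of dimension and of collision therefore add, and the exponent depends only on the local multiplicity.

The same procedure gives an honest confidence set for the rays active in a new signal, with no supplied block, hierarchy or collision scale. At every dictionary and signal, its diameter is bounded by a local minimax benchmark whose sample sizes are smaller by a factor of order $\log n$. For a cluster of given shape we express the resolution through interpolation degrees of that shape. The main tool is a polynomial of bounded degree and dimension-free norm that isolates one cluster from arbitrarily many other atoms.
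\end{abstract}

\section{Introduction}

Learned atoms are often read as physical objects: sources, materials, or features. That reading requires knowing how accurately the training data locate each atom. The question is hardest when some atoms are nearly parallel.

\citet{PengA} showed how this uncertainty limits support inference for a new signal. For one supplied, affinely independent block of supplied scale $s$, the optimal physical resolution is $s\wedge(\sqrt N s^2)^{-1}$ once the test data are informative enough. \citet{PengC} later treated general Bernoulli--Gaussian dictionaries with $n$ atoms and obtained the worst-case rate $N^{-1/(2n)}$. Both results fix $n$ and the dimension $q$.

The dictionaries that motivate the subject are large. They have many atoms in many dimensions, with small groups of near-duplicates in unknown places. For such a dictionary the bound $N^{-1/(2n)}$ is empty. We ask how many samples are needed to learn it, and what can then be said honestly about the atoms present in a new signal.

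Suppose each atom is active with probability $p$, and the dictionary obeys the crowding bound \eqref{eq:class}, which lets at most $m\ge2$ atoms collide in one place. We show that
\begin{equation}\label{eq:complexity}
N\asymp\frac1{p^2}\Big(\frac q{\delta^4}+\frac{\log n}{\delta^{2m}}\Big)
\end{equation}
samples are necessary and sufficient to recover every atom within a small distance $\delta$. The high power of $1/\delta$ is not multiplied by the dimension, and the number of atoms enters only through a logarithm.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,label=\textbf{C\arabic*.}]
\item We isolate the moments of one cluster, up to an error of high order, using statistics whose variance is bounded independently of $q$ and $n$ (Lemma~\ref{lem:local}).
\item We determine the minimax rate of noisy overcomplete dictionary learning without separation, jointly in $q,n,p,N$ and with no logarithmic gap (Theorem~\ref{thm:minimax}).
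\item We give one physical-support confidence set that is honest over the whole class and, up to a factor $\log n$ in sample size, locally minimax at every dictionary and signal (Theorem~\ref{thm:local}).
\item We compute the resolution of a cluster from its shape (Theorem~\ref{thm:shape}). The $Ns^6$ law is the case of a simplex in bounded dimension.
\end{enumerate}

We begin with two examples and a comparison with earlier work. The model, the construction and the theorems follow. Section~\ref{sec:why} explains the mechanism, and the appendices contain all proofs.

\section{A thought experiment with two collisions}

Place two atoms in the directions $u\pm\lambda w$, where $w\perp u$ is an unknown unit vector. Their first-order effects cancel, so the training law depends on $w$ at order $\lambda^2$. This is a mild singularity, but $w$ has about $q$ coordinates to be learned.

Now place $m$ atoms along a known arc, at $\lambda$ times the roots of a polynomial of degree $m$. Changing the constant coefficient moves every root and preserves the first $m-1$ power sums. The law changes only at order $\lambda^m$. This is a severe singularity, but little has to be learned: which of at most $n$ clusters was changed.

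\begin{center}
\begin{tabular}{lccc}
\toprule
& Change in the law & Entropy & Undetectable when\\
\midrule
Pair, unknown direction & $p\lambda^2$ & $q$ & $Np^2\lambda^4\ll q$\\
$m$ atoms, known arc & $p\lambda^m$ & $\log n$ & $Np^2\lambda^{2m}\ll\log n$\\
\bottomrule
\end{tabular}
\end{center}

One might expect a worse example combining entropy $q$ with order $\lambda^m$. One might also expect distant clusters of an overcomplete dictionary to cancel each other and raise the order above $m$. Our upper bound rules out both.

\section{Related work and problem boundary}

\subsection{Fixed dictionaries versus growing dictionaries}

The physical-support target is due to \citet{PengA,PengB}, as is the principle of retaining every compatible dictionary and support. We adopt both. The closest result on dictionary recovery is \citet{PengC}. For fixed $q$ and $n$, Gaussian amplitudes and $p$ bounded below, it gives the minimax rate $\min\{N^{-1/(2n)},N^{-1/2}s^{-(n-1)}\}$ over dictionaries of separation at least $s$, with adaptive confidence regions. It removes the noise through high-order cumulants and proves lower bounds with moment-matched planar atoms; we use both devices. It also recovers the gains, which we treat as nuisances. \citet{Xiao} study a complementary regime, in which a growing number of equally spaced atoms crowd one plane.

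\subsection{Recovery guarantees versus sharp rates}

\citet{BKS} recover overcomplete dictionaries without incoherence from high-order moments, in polynomial time for constant accuracy. \citet{GVX} treat overcomplete independent component analysis under a rank condition that excludes repeated atoms. \citet{JEG} prove minimax lower bounds in Frobenius loss. \citet{AY} determine statistical and computational limits for square independent component analysis, and \citet{THZ} do so for cumulant tensors. We know of no earlier sharp rate that allows both collisions and a growing dictionary.

\subsection{Few mixture components versus a large background}

Singular rates for finite mixtures are developed by \citet{HK} and \citet{WY}. From the latter we take moment comparison by interpolation and the Hermite bound on $\chi^2$. \citet{Hund} obtain local rates for equally weighted atoms from the stability of polynomial roots. \citet{Doss} prove the rate $(q/N)^{1/4}+N^{-1/(4k-2)}$ for a Gaussian location mixture with a fixed number $k$ of components, by projecting onto an estimated subspace. Our two-stage plan follows theirs.

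Projection is not enough here, because all the other atoms leak into the subspace of a cluster. Removing this background is the main new step. Its starting point, a nearly diagonal kernel system, is familiar from super-resolution certificates \citep{CFG}. Judging a confidence set by a separate benchmark at each parameter follows \citet{CL}.

\section{Problem formulation and physical target}

\subsection{Training and test experiments}

A dictionary $D=(d_1,\dots,d_n)$ consists of unit vectors in $\R^q$, where $q\ge2$ and $n$ are known. We observe $N$ independent copies of
\begin{equation}\label{eq:train}
Y=\sum_{j=1}^n\gamma_jI_jG_jd_j+\zeta,\qquad I_j\sim\operatorname{Bernoulli}(p),\quad G_j\sim G,\quad\zeta\sim\mathcal N_q(0,\Sigma),
\end{equation}
with all variables on the right independent and unobserved. For a fixed $g\ge2$, the unknown \emph{nuisance} $(p,\gamma,G,\Sigma)$ satisfies
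\[
0<p\le1-1/g,\qquad\gamma_j\in[1/g,1],\qquad0\preceq\Sigma\preceq gI,
\]
and $G$ is any symmetric law with $\E G^2=1$ and $\E e^{G^2/g^2}\le2$.

Independently, we observe $T\ge2$ samples from $\mathcal N_q(\mu,\sigma^2I)$, where $\sigma>0$ is known and
\begin{equation}\label{eq:test}
\mu=\sum_{j\in S}x_jd_j,\qquad1\le|S|\le r,\qquad\beta\le|x_j|\le1/\beta.
\end{equation}

\subsection{A crowding bound in place of separation}

Fix an even integer $K\ge2$ and a real $B\ge1$. We assume
\begin{equation}\label{eq:class}
\text{(a)}\quad\sup_{|t|=1}\sum_{j=1}^n(t\cdot d_j)^K\le B,
\qquad\qquad
\text{(b)}\quad p\|D\|_{\rm op}^2\le B,
\end{equation}
and put $m=\lfloor B\rfloor$. Condition (a) permits $m$ coincident atoms but not $m+1$. Condition (b) bounds the signal covariance. For a nearly tight frame it allows order $q$ active atoms per sample.

Every dictionary with $\|D\|_{\rm op}^2\le B$ qualifies, and hence every dictionary with $n\le B$. Condition (a) also covers polynomially overcomplete dictionaries. If the coherence is $\mu_0$, any $\lceil1/\mu_0\rceil$ atoms have Gram matrix of norm at most $2$, so the supremum in (a) is at most $2+n(2\mu_0)^{K/2}$. A union of boundedly many such dictionaries, in any relative position, then satisfies (a) with the bounds added. Averaging (a) over $t$ gives $n\le Bq^{K/2}$.

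\subsection{The estimands}

The distance between rays is $\varrho(v,w)=\min_\pm|v\pm w|$ for unit $v,w$. Let $d_H$ be the associated Hausdorff distance. The dictionary loss is
\[
d_M(D,D')=\min_{\pi\in\mathfrak S_n}\max_j\varrho(d_j,d'_{\pi(j)}).
\]
A full parameter $\xi$ consists of $D,S,x$ and the nuisance. Its \emph{physical support} is the set of rays $\vartheta(\xi)=\{[d_j]:j\in S\}$, and the loss for it is $d_H$. We write $\mathfrak P(B,\beta)$ for the parameter class.

\subsection{Standing scope}

Fix $\alpha\in(0,1/6]$, $B'>B$ and $\beta'\in(0,\beta)$. Constants $c,C$ depend only on $K,B,B',g,r,\beta,\beta',\alpha$. They never depend on $q,n,p,N,T,\sigma$ or $D$. Put
\[
\eta=\sqrt{\frac q{Np^2}},\qquad\epsilon=\sqrt{\frac{\log2n}{Np^2}},\qquad\tau=\frac\sigma{\sqrt T}.
\]
A nuisance is \emph{standard} if all gains equal one, $\Sigma\succeq I/g$, and either $|G|\le g$ or $p\ge1/g$. This includes the Bernoulli--Gaussian experiment of \citet{PengA}. Coverage and the explicit upper rates hold for every nuisance. Lower bounds, and comparisons with local benchmarks, are proved for each standard one.

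\section{An honest two-stage construction}

\subsection{Observable cumulant functionals}

For a form (a homogeneous polynomial) $f$ of degree $k$, let
\[
\|f\|_*=\inf\Big\{\sum_i|a_i|:f(x)=\sum_ia_i(t_i\cdot x)^k,\ |t_i|=1\Big\}.
\]
By polarization, $\|f_1f_2\|_*\le C\|f_1\|_*\|f_2\|_*$ with $C$ depending only on the degrees. On the unit ball, $f$ is bounded by $\|f\|_*$ and has Lipschitz constant at most $k\|f\|_*$. Let $\kappa_k$ be the $k$th cumulant of $I_1G_1$.

\begin{lemma}[Cumulant functionals]\label{lem:cum}
\emph{(a)} We have $|\kappa_k|\le C_kp$. For every $k_0$ there are $k_1$ and $c>0$ such that each nuisance has an even $k\in[k_0,k_1]$ with $|\kappa_k|\ge cp$.

\emph{(b)} For a form $f$ of degree $k\ge3$ and $1\le y\le N/C_k$, there is a statistic $\widehat L_y(f)$, computed from half the training sample, such that
\[
\Pp\Big\{\Big|\widehat L_y(f)-\kappa_k\sum_j\gamma_j^kf(d_j)\Big|>C_k\|f\|_*\sqrt{y/N}\Big\}\le e^{-y}.
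\]
\end{lemma}

We use even orders $4\le k\le k_{\max}$, with the constant $k_{\max}$ chosen in Appendix~\ref{app:prop}. A \emph{candidate} consists of a dictionary $D'$ satisfying (\ref{eq:class}a), gains $\gamma'_j\in[1/g,1]$, a pair $(S',x')$ as in \eqref{eq:test} with mean $\mu'$, and numbers $\kappa'_k\in[-C_k,C_k]$. It \emph{passes $f$ at level $y$} if
\[
\Big|\widehat L_y(f)-\kappa'_k\sum_j\gamma_j'^{\,k}f(d'_j)\Big|\le C\sqrt{y/N}.
\]
All forms tested below have $\|f\|_*\le C$. Split both samples in half, and let $\bar Z_1,\bar Z_2$ be the two test averages.

\subsection{A pilot dictionary and its clusters}

\textbf{Stage 1} uses the first halves. A candidate must satisfy $|\bar Z_1-\mu'|\le C\tau\sqrt q$. It must also pass every form $(t\cdot x)^k$ at level $Cq$, where $t$ ranges over a fixed minimal $1/(2k_{\max})$-net of the sphere. Choose any such candidate as the \emph{pilot}, with dictionary $\widehat D$ and mean $\widehat\mu$.

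Fix $\theta>0$ small enough for Lemma~\ref{lem:KL}, and such that
\[
m\theta\le1/4,\qquad(m+1)(1-m^2\theta^2/2)^K>B.
\]
By (\ref{eq:class}a), no $m+1$ atoms lie within $m\theta$ of one ray. Join two atoms if their distance is at most $\theta$, and call the connected components \emph{clusters}. A cluster has at most $m$ atoms, since $m+1$ connected atoms would lie within $m\theta$ of one of them.

In each cluster $J$ of the pilot, choose one atom as its center $u$. Near $u$ we use the coordinate
\[
z(d)=\frac d{u\cdot d}-u\in u^\perp,
\]
which is a bi-Lipschitz function of the ray. If $d_H(D',\widehat D)<\theta/2$, every atom of $D'$ is within $\theta/2$ of exactly one cluster. We say that this cluster \emph{attracts} the atom.

\subsection{Isolating one cluster}

\begin{lemma}[Dimension-free localization]\label{lem:local}
There is a constant $k_*\ge K+2$ with the following property. Let $\widehat D$ satisfy \emph{(\ref{eq:class}a)}, let $J$ be one of its clusters, with center $u$, and let $k\ge k_*$ be even. To each form $\psi$ of degree $m$ one can assign, linearly and explicitly, a form $f=f_{J,k,\psi}$ of degree $k$ with $\|f\|_*\le C_k\|\psi\|_*$ such that
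\[
\sum_{j=1}^n\Big|f(d'_j)-\mathbf1\{J\text{ attracts }d'_j\}\,(u\cdot d'_j)^{k-m}\psi(d'_j)\Big|\le C_k\|\psi\|_*\,\delta^{2m^2}
\]
for every $D'$ satisfying \emph{(\ref{eq:class}a)} with $\delta=d_H(D',\widehat D)<\theta/2$.
\end{lemma}

For a set $\cA$ of at most $3r$ clusters, let $W_\cA$ be the span of their pilot atoms, and let $P_\cA$ be the orthogonal projection onto it.

\textbf{Stage 2} uses the second halves. For every such $\cA$, a candidate must satisfy
\[
|P_\cA(\bar Z_2-\mu')|\le C\tau\sqrt{\log2n}.
\]
It must also pass $f_{J,k,\psi}$ at level $C\log2n$, for all $J\in\cA$, all even $k\in[k_*,k_{\max}]$, and all monomials $\psi$ of degree $m$ in an orthonormal basis of $W_\cA$.

\subsection{What is reported}

A candidate is \emph{retained} if it passes both stages. We report the retained dictionaries and the set $\Chat$ of retained physical supports. If $N<Cq$, we retain every candidate. If none survives, we report a fixed value. Without test data, we omit $(S',x')$ and the constraints on $\mu'$.

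All constraints are semialgebraic in the data and the candidate. By semialgebraic choice, the pilot and the bases can be taken semialgebraic, so all events below are Borel.

For two lists of $h\le m$ points, define their power-sum distance
\[
\Delta(z,z')=\max_{1\le l\le h}\ \sup_{|t|=1}\Big|\sum_j(t\cdot z_j)^l-\sum_j(t\cdot z'_j)^l\Big|.
\]

\begin{proposition}[Retention and accuracy]\label{prop}
The truth is retained with probability at least $1-\alpha$. On this event, if $\eta$ is at most a small constant $\eta_0$, every retained $D'$ has the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $d_M(D',\widehat D)\le C\eta^{1/m}$, and each cluster $J$ attracts exactly $|J|$ atoms of $D'$.
\item Let $z,z',\widehat z$ list the coordinates of the atoms of $D,D',\widehat D$ attracted by $J$. For every $\cA\ni J$,
\begin{equation}\label{eq:two}
\Delta(z',\widehat z)\le C\eta,\qquad\Delta(P_\cA z',P_\cA z)\le C(\epsilon+\eta^{2m}).
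\end{equation}
\end{enumerate}
\end{proposition}

\section{Main results}

\subsection{The minimax rate}

Let $\mathcal R(q,n,p,N)$ be the infimum of the radii $\rho$ for which some estimator $\widetilde D$, based on the training sample, satisfies $\Pp\{d_M(\widetilde D,D)>\rho\}\le\alpha$ at all admissible parameters with activation probability $p$.

\begin{theorem}[Dictionary learning without separation]\label{thm:minimax}
Suppose that $n\ge m$ and that some dictionary of $n$ atoms in $\R^{\lfloor q/2\rfloor}$ satisfies \eqref{eq:class}. Then
\[
\mathcal R(q,n,p,N)\asymp
\begin{cases}
\displaystyle1\wedge\Big\{\Big(\frac q{Np^2}\Big)^{1/4}+\Big(\frac{\log2n}{Np^2}\Big)^{1/(2m)}\Big\},&m\ge2,\\[3mm]
\displaystyle1\wedge\Big(\frac q{Np^2}\Big)^{1/2},&m=1.
\end{cases}
\]
With probability at least $1-\alpha$, the truth is retained and every retained dictionary attains the upper bound. This needs neither of the two suppositions. The lower bound holds for each standard nuisance, even when it is known.
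\end{theorem}

\paragraph{What this gives.}
Inverting the rate yields \eqref{eq:complexity}. Not knowing the amplitude law, the gains or the noise costs only a constant. The condition in dimension $\lfloor q/2\rfloor$ ensures that the class has room to vary. Fixing $q,n,p$ and taking $B=n$ recovers the rate $N^{-1/(2n)}$ of \citet{PengC} for rays.

\subsection{One honest set, locally optimal everywhere}

Most dictionaries are easier than the worst case, and the test sample may supply information that training lacks. We therefore compare $\Chat$ with an oracle at each parameter.

For sample sizes $(N_0,T_0)$, let $\cN$ consist of the $\xi'\in\mathfrak P(B',\beta')$ that share the nuisance of $\xi$, differ from it in at most $3rm$ atoms, and satisfy
\begin{equation}\label{eq:nbhd}
\KL\big(\Pp_{\xi'}^{N_0,T_0}\,\big\|\,\Pp_\xi^{N_0,T_0}\big)\le q,\qquad
|\mu'-\mu|\le\frac\sigma{\sqrt{T_0}}+\Big(\frac q{N_0p^2}\Big)^{1/4}.
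\end{equation}
The first bound is the scale at which a $q$-dimensional parameter can be located. The second keeps the benchmark from using unrelated signals when $T$ is small. We round $N_0$ down, and allow any real $T_0>0$ by observing one vector with variance $\sigma^2/T_0$. The \emph{local minimax radius} is
\[
R(\xi;N_0,T_0)=\inf\Big\{\rho:\ \exists\,\widetilde\vartheta\ \ \forall\xi'\in\cN,\ \ \Pp_{\xi'}^{N_0,T_0}\{d_H(\widetilde\vartheta,\vartheta(\xi'))>\rho\}<\tfrac13\Big\}.
\]
The estimator $\widetilde\vartheta$ may depend on $\xi$. For $\rho<R$, any set with coverage $1-\alpha$ on $\cN$ has diameter above $\rho$ with probability at least $1/3-\alpha$ somewhere on $\cN$.

\begin{theorem}[Honest and locally minimax support inference]\label{thm:local}
There is a constant $\Lambda$ such that the following hold for every $\xi\in\mathfrak P(B,\beta)$.

\emph{(i) Honesty.} For all $N$ and $T$, $\Pp_\xi\{\vartheta(\xi)\in\Chat\}\ge1-\alpha$.

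\noindent Suppose further that the nuisance is standard and $Np^2\ge Cq$. On the event that the truth is retained:

\emph{(ii) Local minimaxity.}
\[
\diam\Chat\le C\,R\Big(\xi;\frac N{\Lambda\log2n},\frac T{\Lambda\log2n}\Big).
\]

\emph{(iii) Every reported support is forced.} Fix any $\vartheta'\in\Chat$. Any set with coverage $1-\alpha$ on $\mathfrak P(B',\beta')$, computed from fresh samples of sizes $N/(\Lambda q)$ and $T/(\Lambda q)$, contains $\vartheta'$ with $\Pp_\xi$-probability at least $0.99-\alpha$.
\end{theorem}

\paragraph{What this gives.}
The theorem covers signals spread over several clusters, nested collision scales, and test coefficients that do or do not break a training symmetry. The procedure is told none of this structure. For bounded $n$, part (ii) loses only constants, in every dimension. For bounded $q$, part (iii) gives optimality at $\xi$ itself, for every support in the reported set. Taking $\alpha\le\alpha_D\alpha_T$ in (i) and applying Markov's inequality gives the training-conditional coverage of \citet{PengA}.

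\subsection{Resolution as a function of shape}

Fix distinct points $v_1,\dots,v_h$ that span $\R^e$ and sum to zero, with $2\le h\le m$. For $y\in(\R^e)^h$ put $\pi_l(y)=(\sum_jy_j^{\otimes i})_{1\le i\le l}$. Define three degrees:
\begin{itemize}
\item $b$ is the least degree at which polynomials interpolate arbitrary values on $v$;
\item $a$ is the least $l$ for which the differential of $\pi_l$ at $v$ is injective;
\item $a_*$ is the least $l\ge a$ for which $\pi_l(v)$ determines $v$ up to order.
\end{itemize}
Then $1\le b<a\le a_*\le h$. Call $v$ \emph{flexible} if $\pi_{a-1}$ is constant along a smooth curve that leaves $v$ with nonzero velocity. By the constant-rank theorem this holds for an open dense set of shapes.

We say that $D$ \emph{contains $v$ at scale $s$} if, for some unit $u$ and an isometric embedding $\R^e\subset u^\perp$, it has $h$ atoms in the directions $u+sv_j$, and its other atoms are at least $2\theta$ from $u$. Put
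\[
\rho_v(\varepsilon,A)=\Big(\sqrt\eta\wedge\frac\eta{s^b}\Big)+\Big(s\wedge\frac\varepsilon{s^{a-1}}\Big)+s\,\mathbf1\{\varepsilon\ge As^{a_*}\}.
\]

\begin{theorem}[Shape-dependent resolution]\label{thm:shape}
Let $D$ contain $v$ at scale $s\le s_0$, and let $Np^2\ge Cq$. Here the constants, including $s_0$, may depend on $v$.

\emph{(i)} With probability at least $1-\alpha$, every retained dictionary has exactly $h$ atoms within $\theta$ of $u$, and they can be matched to the true ones within $C\rho_v(\epsilon,c)$.

\emph{(ii)} Let $v$ be flexible and the nuisance standard, and put $\rho=\rho_v((Np^2)^{-1/2},C)$. For every estimator based on the training sample, one can move these $h$ atoms by at most $C\rho$ so that its matching error on them is at least $c\rho$ with probability at least $1/3$.
\end{theorem}

The following shapes are all flexible.
\begin{center}
\begin{tabular}{lcc}
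\toprule
Shape & $b$ & $a=a_*$\\
\midrule
$h\ge3$ affinely independent points & $1$ & $3$\\
Regular $h$-gon & $\lfloor h/2\rfloor$ & $h$\\
$h$ collinear points & $h-1$ & $h$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{What this gives.}
Up to the logarithm, a cluster is resolved when both $Np^2s^{2a_*}$ and $Np^2s^4/q$ are large. The error then becomes $\epsilon s^{1-a}+(\sqrt\eta\wedge\eta s^{-b})$. For a simplex with $q,n,p$ fixed and $s\ge N^{-1/4}$, the theorem gives $s\wedge(\sqrt Ns^2)^{-1}$, without knowledge of the block or its scale. Clusters with the same size and separation can have very different rates.

\section{Why the costs add}\label{sec:why}

\subsection{Why the other atoms can be removed}

Taking at most one atom from each cluster gives a separated family, and $m$ such families cover the dictionary. On a separated family the kernel $(x\cdot y)^k$ is diagonally dominant for a constant $k$, by crowding. This yields a form that equals one at a chosen ray and vanishes on the family. Multiplying $m$ such forms handles all collisions at once. Taking powers makes the zeros flat, so the error in the pilot enters only at high order.

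\subsection{Why the amplitude law is not needed}

At order $k$ we see $\kappa_k\sum_jw_j^k(t\cdot z_j)^l$, where $w_j$ combines a gain with an inner product. Cross-multiplying two such quantities eliminates $\kappa_k$. What remains is an exponential sum in $k$ with boundedly many terms, and it can be extrapolated stably to $k=0$. There every weight $w_j^k$ equals one, and the plain power sums appear.

\subsection{Why the upper and lower bounds meet}

The error splits into a part inside the pilot's span and a part transverse to it. The first is a problem of bounded dimension, and any ambiguity in it yields two indistinguishable parameters. The second is at most $\sqrt\eta$, because squares of transverse displacements cannot cancel. A transverse displacement can also be turned into $e^{cq}$ directions without increasing its moment discrepancy, which yields a Fano family. Thus each retained alternative supplies its own lower bound.

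\section{Discussion}

Near-duplicate atoms make a large dictionary hard to learn for two separate reasons. One has high entropy and low order, and the other has low entropy and high order. Under a crowding bound these two account for the whole minimax rate.

\paragraph{Scope.}
The multiplicity $m$ and the test sparsity $r$ are fixed, and the codes are independent. Some constants come from compactness. The local benchmark uses the slightly larger class $\mathfrak P(B',\beta')$. For unequal gains, singular noise, or unbounded amplitudes with $p\to0$, the upper rates hold but an individual parameter may be easier than they indicate.

\paragraph{Computation.}
The localizing forms come from diagonally dominant linear systems. Finding the pilot and the retained set is a nonconvex feasibility problem, and we claim no polynomial-time algorithm. The low-degree bounds of \citet{AY} suggest that none exists when $N$ is of order $q$.

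\paragraph{Outlook.}
It remains to determine the best rate available in polynomial time, to let $m$ grow, and to treat dependent activations.

\appendix
\section{Proofs of the main results}

The auxiliary lemmas used here are proved in Appendix~\ref{app:tech}.

\subsection{Proof of retention and accuracy (Proposition~\ref{prop})}\label{app:prop}

\textbf{Retention.}
Stage 1 tests at most $e^{Cq}$ forms. Stage 2 tests at most $C(2n)^{3r}$ forms and projections, all determined by the first halves. Each $W_\cA$ has dimension at most $3rm$, and $\log2n\le Cq$. Lemma~\ref{lem:cum}(b), Gaussian tail bounds and a union bound show that the truth fails each stage with probability at most $\alpha/2$. Assume from now on that it is retained.

\textbf{Order of the constants.}
Apply Lemma~\ref{lem:cum}(a) repeatedly. This gives $k'$ and $c$ such that each nuisance has $2m^2$ even orders in $[k_*,k']$ with $|\kappa_k|\ge cp$. Call these orders \emph{good}. Below, $C_1$ denotes constants that depend on $k'$ but not on $\delta_0$ or $k_{\max}$. Choose $\delta_0<\theta/2$ with $C_1\delta_0\le1/4$ for all of them.

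Next choose $k_{\max}$ so that each nuisance has a further even order $k''\le k_{\max}$ with $k''\ge\max\{k',2k(\delta_0)\}$ and $|\kappa_{k''}|\ge c'p$. Here $k(\cdot)$ is the degree in Lemma~\ref{lem:peak}. The constant $\eta_0$ is chosen last.

\textbf{Tensor accuracy.}
For a symmetric tensor, let $\|M\|=\sup_{|t|=1}|M[t,\dots,t]|$. By Banach's theorem this equals its norm as a multilinear form. It is therefore at most twice the maximum over the net. Write $M_k=\sum_j\gamma_j^kd_j^{\otimes k}$, and similarly for candidates. Any two candidates passing Stage 1 satisfy
\begin{equation}\label{eq:tensor}
\|\kappa'_kM'_k-\kappa''_kM''_k\|\le Cp\eta.
\end{equation}
For even $k\ge K$, every candidate has $g^{-k}\le\|M'_k\|\le B$. Comparison with the truth gives, at the good orders and at $k''$,
\begin{equation}\label{eq:kappa}
\frac{|\kappa_k|}{2Bg^k}\le|\kappa'_k|\le2Bg^k|\kappa_k|.
\end{equation}

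\textbf{Coarse accuracy.}
Suppose an atom $v$ of one passing candidate is farther than $\delta_0$ from all atoms of another. Lemma~\ref{lem:peak} gives a form $\phi$ that equals one at $v$ and vanishes on the second dictionary. The form $\phi(x)^2(v\cdot x)^{k''-2k(\delta_0)}$ is nonnegative and has bounded norm. Its pairing with the first tensor $M'_{k''}$ is at least $g^{-k''}$, and its pairing with the second is zero. This contradicts \eqref{eq:tensor} and \eqref{eq:kappa} for small $\eta_0$. Hence $\delta=d_H(D',\widehat D)\le\delta_0$.

\textbf{Eliminating cumulants and gains.}
For a cluster $J$, a unit $t\perp u$ and $0\le l\le m$, set
\[
F'(k)=\sum_{j:\,J\text{ attracts }d'_j}w_j'^{\,k}(t\cdot z'_j)^l,\qquad w'_j=\gamma'_j|u\cdot d'_j|\in[1/(2g),1].
\]
The sum has at most $m$ terms, since its atoms are within $m\theta$ of $u$. Define $F(k)$ in the same way from the pilot. Pair \eqref{eq:tensor} with $f_{J,k,\psi}$ for $\psi=(u\cdot x)^{m-l}(t\cdot x)^l$. By Lemma~\ref{lem:local} and \eqref{eq:kappa}, at each good order,
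\[
\big|F(k)-(\kappa'_k/\widehat\kappa_k)F'(k)\big|\le C_1\delta^{2m^2}+C\eta.
\]
The multiplier does not depend on $(J,t,l)$. For any two choices of $(J,t,l)$, it follows that $F_1F_2'-F_1'F_2$ obeys the same bound, times $2m$, at the good orders. This function is an exponential sum with at most $2m^2$ terms. Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:cross}
|F_1(0)F_2'(0)-F_1'(0)F_2(0)|\le C_1\delta^{2m^2}+C\eta.
\end{equation}

Let $n'_J$ be the number of atoms of $D'$ attracted by $J$. Take $l=0$ for two clusters. The left side of \eqref{eq:cross} is an integer and the right side is below one, so $|J_1|n'_{J_2}=n'_{J_1}|J_2|$. Summing over $J_2$ gives $n'_{J_1}=|J_1|$.

Now take $(J,t,l)$ and $(J,t,0)$ in \eqref{eq:cross}. This gives
\begin{equation}\label{eq:boot}
\Delta(z',\widehat z)\le C_1\delta^{2m^2}+C\eta.
\end{equation}
By Lemma~\ref{lem:power}(a), $\delta\le d_M(D',\widehat D)\le C_1\delta^{2m}+C\eta^{1/m}$. The choice of $\delta_0$ lets us absorb the first term. This proves (a). Substituting in \eqref{eq:boot} proves the first bound in \eqref{eq:two}.

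\textbf{Second stage.}
The truth and $D'$ both pass Stage 2. For unit $t\in W_\cA\cap u^\perp$, the form $\psi$ above is a combination of the tested monomials with bounded coefficients. Both dictionaries are within $C\eta^{1/m}$ of the pilot, so the error in Lemma~\ref{lem:local} is at most $C\eta^{2m}$ for each. With $F$ now built from the truth,
\[
|F(k)-(\kappa'_k/\kappa_k)F'(k)|\le C(\epsilon+\eta^{2m})
\]
at the good orders. Cross-multiplying and extrapolating as before gives the second bound in \eqref{eq:two}. \qed

\subsection{Proof of the minimax rate (Theorem~\ref{thm:minimax})}

\textbf{Upper bound.}
If $\eta>\eta_0$ the bound is trivial. If $m=1$ it follows from Proposition~\ref{prop}(a). Otherwise fix a cluster $J$ and let $P=P_{\{J\}}$. The first bound in \eqref{eq:two} holds for both $z$ and $z'$, and $P\widehat z=\widehat z$. By Lemma~\ref{lem:power}(c), $P$ moves each point of $z$ and $z'$ by at most $C\sqrt\eta$. By the second bound and Lemma~\ref{lem:power}(a), $Pz$ and $Pz'$ can be matched within $C(\epsilon^{1/m}+\eta^2)$. Hence $d_M(D,D')\le C(\sqrt\eta+\epsilon^{1/m})$.

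\textbf{Room for the lower bounds.}
Fix a standard nuisance; Rademacher amplitudes give one for every $p$. For $q\ge4$, take all spare atoms from a fixed admissible dictionary in $\R^{\lfloor q/2\rfloor}$, and let $E$ be the orthogonal complement of that space. For $q\le3$ the assumptions force $n=m$, no spare atoms are needed, and we let $E=\R^q$. Conditions \eqref{eq:class} hold for any $m$ atoms and are preserved by deletion and by orthogonal unions. All dictionaries below are therefore admissible.

\textbf{The dimension term.}
Fix a unit $u\in E$. For $w$ in the unit ball of $E\cap u^\perp$, which has dimension at least $q/4$, place $m$ atoms at coordinates $(\lambda w,-\lambda w,0,\dots,0)$. Any two such lists have $\Delta\le C\lambda^2$. By Lemma~\ref{lem:KL}, the sample laws have pairwise divergence at most $CNp^2\lambda^4$. With $\lambda=c(1\wedge\sqrt\eta)$, Lemma~\ref{lem:test} gives error at least $c\lambda$ with probability at least $1/3$. For $m=1$, use one atom at $\lambda w$ and $\lambda=c(1\wedge\eta)$.

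\textbf{The collision term.}
Take a monic polynomial of degree $m$ with simple real roots, and change its constant coefficient slightly. The two root lists $y,y'\in\R^m$ are real and distinct. By Newton's identities their first $m-1$ power sums agree.

Choose $M=\min\{\lfloor n/m\rfloor,\lfloor\dim E/2\rfloor\}\ge1$ orthogonal planes in $E$. Under hypothesis $0$, each plane carries $m$ atoms at coordinates $\lambda y$. Under hypothesis $i$, plane $i$ carries $\lambda y'$ instead. These $M+1$ dictionaries are $c\lambda$ apart, and the pairwise divergences are at most $CNp^2\lambda^{2m}$. Since $n\le Bq^{K/2}$, we have $\log(M+1)\ge c\log2n$. Apply Lemma~\ref{lem:test}(a) with $\lambda=c(1\wedge\epsilon^{1/m})$. \qed

\subsection{Proof of honesty and local optimality (Theorem~\ref{thm:local})}

Part (i) follows from Proposition~\ref{prop}. For the rest, write $R$ for the benchmark in (ii) and $\tau_n=\tau\sqrt{\log2n}$. Fix a retained candidate $\xi'$. Let $\cA$ consist of the clusters that attract an active atom of $\xi$, of $\xi'$, or of the pilot. Then $|\cA|\le3r$. Put $W=W_\cA$, $P=P_\cA$ and $Q=I-P$. Note that $\widehat\mu\in W$.

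\textbf{Nearby parameters.}
Call a parameter in $\mathfrak P(B',\beta')$ \emph{near} if:
\begin{itemize}
\item it has the true nuisance, and the true atoms outside $\cA$;
\item in each $J\in\cA$ it has $|J|$ atoms, whose coordinates are within $C\eta$ of $\widehat z$ in $\Delta$;
\item its mean is within $C\min\{\tau\sqrt q,\ \tau_n+\sqrt\eta\}$ of $\mu$.
\end{itemize}
The first two conditions already imply \eqref{eq:class} with $B'$ when $\eta$ is small, since at most $3rm$ true atoms move, each by at most $C\eta^{1/m}$.

By Lemma~\ref{lem:KL}, two near parameters have divergence at most $Cq$ at sample sizes $(N,T)$. For large $\Lambda$, all of them therefore satisfy \eqref{eq:nbhd} at the reduced sample sizes. Lemma~\ref{lem:test} then gives the following principle.

\begin{quote}
$(*)$ Suppose near parameters are indexed by a unit ball of dimension at least $q/(3rm+1)$, and have active rays $v_w$ with $\varrho(v_w,v_{w'})\ge\lambda|w-w'|$. Then $R\ge c\lambda$.
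\end{quote}

Let $U$ be a linear contraction that is the identity on $W$ and maps $W^\perp$ into itself. For $\xi^\circ\in\{\xi,\xi'\}$, define the parameter $U\xi^\circ$ as follows. Its atoms in $\cA$ are $Ud^\circ_j/|Ud^\circ_j|$, its support is $S^\circ$, and its coefficients are $x^\circ_j|Ud^\circ_j|$. Its other atoms and its nuisance are the true ones. Its coordinates are $Uz^\circ$ and its mean is $U\mu^\circ$.

We check that $U\xi^\circ$ is near. Since $U$ fixes $\widehat z$ and $\widehat\mu$,
\[
\Delta(Uz^\circ,\widehat z)\le\Delta(z^\circ,\widehat z)\le C\eta,\qquad
|U\mu^\circ-\widehat\mu|\le|\mu^\circ-\widehat\mu|\le C\tau\sqrt q.
\]
Lemma~\ref{lem:power}(c) gives $|Qd^\circ_j|\le C\sqrt\eta$, so the coefficients change by $O(\eta)$. Stage 2 gives $|P\mu'-P\mu|\le C\tau_n$. Hence $|U\mu^\circ-\mu|\le C(\tau_n+\sqrt\eta)$, as required.

\textbf{Proof of (iii).}
The parameter $I\xi'$ is near and has the physical support of $\xi'$. At sample sizes $(N,T)/(\Lambda q)$ its divergence from $\xi$ is at most $C/\Lambda$. By Pinsker's inequality, the total variation distance is at most $0.01$ for large $\Lambda$. Coverage at $I\xi'$ gives the claim.

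\textbf{The transverse part.}
Let $d^\circ_j$ be active with $Qd^\circ_j\ne0$, and put $t=Qd^\circ_j/|Qd^\circ_j|$. As $W^\perp\ne\{0\}$ and $\dim W\le3rm$, we have $\dim W^\perp\ge q/(3rm+1)$. Apply $(*)$ to $U_w\xi^\circ$, where $U_w=P+wt^\top$ and $w$ is in the unit ball of $W^\perp$. This gives $R\ge c|Qd^\circ_j|$. Therefore
\begin{equation}\label{eq:trans}
d_H(\vartheta(\xi^\circ),\vartheta(P\xi^\circ))\le CR,\qquad\xi^\circ\in\{\xi,\xi'\}.
\end{equation}

\textbf{The part inside $W$.}
Put $\rho=d_H(\vartheta(P\xi),\vartheta(P\xi'))$. We claim that
\begin{equation}\label{eq:inside}
\rho\le2R+C\eta^2.
\end{equation}
Suppose $\epsilon\ge\eta^{2m}$. By \eqref{eq:two} and Lemma~\ref{lem:KL}, the parameters $P\xi$ and $P\xi'$ have divergence at most $C\log2n$ at $(N,T)$, and thus at most $C/\Lambda$ at the reduced sizes. Lemma~\ref{lem:test}(a) gives $\rho\le2R$.

Suppose $\epsilon<\eta^{2m}$. By Lemma~\ref{lem:power}(a), the dictionaries of $P\xi$ and $P\xi'$ can be labeled so that they agree atom by atom within $C\eta^2$. If the supports then coincide, $\rho\le C\eta^2$. Otherwise one support has an index $j$ that the other lacks. Say $j\in S'\setminus S$; the other case is symmetric.

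Use the dictionary of $P\xi$ with the support and coefficients of $P\xi'$. The resulting mean is within $C\eta^2$ of $P\mu'$. Change atom $j$ and its coefficient by $O(\eta^2)$ so that the mean equals $P\mu'$. This leaves the atoms in $S$ untouched. We obtain two near parameters with a common dictionary and with means $P\mu$ and $P\mu'$. Their targets are at least $\rho-C\eta^2$ apart, and their divergence at the reduced sizes is at most $C/\Lambda$. This proves \eqref{eq:inside}.

\textbf{Absorbing the remainder.}
Suppose $P\xi$ or $P\xi'$ has two active terms $x_id_i$ and $x_jd_j$. Replace them by $x_id_i+\eta w$ and $x_jd_j-\eta w$, with $w$ in the unit ball of $d_i^\perp$, and renormalize the atoms. The mean is unchanged and the parameters are near. By $(*)$, $R\ge c\eta$, so \eqref{eq:inside} gives $\rho\le CR$.

Otherwise both supports are singletons, and $\rho\le C|P\mu-P\mu'|\le C\tau_n$. Add $(\eta\wedge\tau_n)w$ to the active term of $P\xi$. By $(*)$, $R\ge c(\eta\wedge\tau_n)$, and again $\rho\le CR$.

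Together with \eqref{eq:trans}, this puts every retained support within $CR$ of $\vartheta(\xi)$, which proves (ii). \qed

\subsection{Proof of shape-dependent resolution (Theorem~\ref{thm:shape})}

\textbf{The degrees.}
Projection onto generic lines and the Vandermonde determinant give $a\le h$. Lemma~\ref{lem:power}(a) then gives $a_*\le h$. By minimality of $b\ge1$, there is $\omega\in\R^h$ with $\max_j|\omega_j|=1$ such that
\begin{equation}\label{eq:omega}
\sum_j\omega_jF(v_j)=0\quad\text{for all polynomials $F$ of degree below }b.
\end{equation}
The velocities $\dot v_j=\omega_jw$ lie in the kernel of the differential of $\pi_b$, so $b<a$.

For the table, the values of $b$ are those of affine, trigonometric and univariate interpolation. Rotating a regular polygon preserves $\pi_{h-1}$. So does changing the constant coefficient of the polynomial whose roots are the collinear points. For affinely independent points, rotation after whitening preserves $\pi_2$. In that case the vectors $(1,v_j)$ form a basis. The decomposition $\sum_j(1,v_j)^{\otimes3}$ is then unique by simultaneous diagonalization, and contracting twice with each dual basis vector shows that its differential is injective.

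\textbf{Setup for (i).}
Assume the truth is retained. By Proposition~\ref{prop}(a), the $h$ atoms are attracted by a single cluster $J$ of size $h$, and every retained dictionary has exactly $h$ atoms within $\theta$ of $u$. Use the coordinates $z,z',\widehat z$ of $J$, and put $P=P_{\{J\}}$ and $Q=I-P$. Let $\bar z$ be the centroid of $z$, and set $y=(z-\bar z)/s$ and $y'=(z'-\bar z)/s$.

The center of $J$ is within $C(s+\eta^{1/m})$ of $u$. Hence $y$ is within $C(s+\eta^{1/m})$ of an isometric copy of $v$, which we identify with $v$. We work in the span of $v,z,z',\widehat z$, of dimension at most $4h$. Put $\rho_\perp=\sqrt\eta\wedge\eta s^{-b}$.

Lemma~\ref{lem:power}(b) gives $\sum_j|z'_j-\bar z|^2\le C(s^2+\eta)$. Also $\rho_\perp=\sqrt\eta$ when $s\le\sqrt\eta$. The matching error is therefore always at most
\begin{equation}\label{eq:crude}
C(s+\rho_\perp).
\end{equation}

\textbf{The transverse part.}
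We claim that $|Qz_j|$ and $|Qz'_j|$ are at most $C\rho_\perp$. Lemma~\ref{lem:power}(c) gives $C\sqrt\eta$, which suffices unless $\eta\le cs^{2b}$. In that case let $V(y)$ be the matrix whose $h$ rows evaluate all monomials of degree at most $b$ at the points of $y$. Since $V(v)$ has rank $h$, the $h$th eigenvalue of $V(y)^\top V(y)$ is bounded below. This matrix consists of power sums of degree at most $2b$, so it differs from $V(y')^\top V(y')$ by at most $C\eta s^{-2b}$. For small $c$, the $h$th eigenvalue is bounded below for $y'$ as well.

Consequently there are polynomials $F_i$ of degree at most $b$, with bounded coefficients, such that $F_i(y'_j)=\mathbf1\{i=j\}$. For a unit $t$ with $Pt=0$, the function $F_i((x-\bar z)/s)\,(t\cdot x)$ vanishes on $\widehat z$, and its sum over $z'$ is $t\cdot z'_i$. Lemma~\ref{lem:power}(b) gives $|t\cdot z'_i|\le C\eta s^{-b}$. The same argument applies to $z$.

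\textbf{The projected part.}
If $\epsilon<\eta^{2m}$, then $Pz$ and $Pz'$ match within $C\eta^2\le C\rho_\perp$. If $\rho_\perp\ge cs$ or $\epsilon\ge cs^{a_*}$, then \eqref{eq:crude} suffices. In the remaining case $Py$ is as close to $v$ as we wish, and by \eqref{eq:two},
\[
|\pi_l(Py')-\pi_l(Py)|\le C\epsilon s^{-l},\qquad l\le h.
\]

In the larger space, $\pi_{a_*}$ still determines $v$, because the second power sum confines the points to $\R^e$. The differential of $\pi_a$ is still injective, because the normal components of a kernel vector annihilate all polynomials of degree $a-1\ge b$. Since $\pi_{a_*}$ is proper, $Py'$ is close to a reordering of $v$. Near $v$ the map $\pi_a$ is bi-Lipschitz. Thus $Pz$ and $Pz'$ match within $C\epsilon s^{1-a}$, and $\epsilon s^{1-a}\le s$. This proves (i).

\textbf{Proof of (ii).}
It suffices to treat the largest of the three terms. Use coordinates centered at $u$, and put $\epsilon_0=(Np^2)^{-1/2}$. In each case we apply Lemmas~\ref{lem:KL} and~\ref{lem:test}.

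For the first term, use $sv_j+\lambda\omega_jw$, with $w$ in the unit ball of $u^\perp$. By \eqref{eq:omega}, the power sums change by at most $C(\lambda s^b+\lambda^2)$. For $\lambda=c\rho_\perp$, the pairwise divergences are a small multiple of $q$.

For the second, follow the curve $v(t)$ given by flexibility. The lists $sv(t)$ and $sv$ are at matching distance of order $st$, and $\Delta\le Cs^at$. Take $t=c(1\wedge\epsilon_0s^{-a})$.

If $a_*=a$, the third term is dominated by the second. Otherwise some $v'$, not a reordering of $v$, has the same $\pi_{a_*-1}$. Then $\Delta(sv,sv')\le Cs^{a_*}$, and the pair cannot be distinguished when $\epsilon_0\ge Cs^{a_*}$ with $C$ large. \qed

\section{Technical details}\label{app:tech}

\subsection{Cumulants: proof of Lemma~\ref{lem:cum}}

(a) The ratio $\kappa_k/p$ is a polynomial in $p$ and the moments of $G$. It extends continuously to the compact set of pairs $(p,G)$ with $p\in[0,1-1/g]$, where laws carry the weak topology. This proves the upper bound.

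At $p=0$ the ratio is $\E G^k\ge1$ for even $k$. At $p>0$, suppose all even cumulants of order at least $k_0$ vanish. The characteristic function of $I_1G_1$ is even and entire, so it is the exponential of a polynomial. Marcinkiewicz's theorem says that such a law is Gaussian or degenerate \citep{Lukacs}. This is impossible, because the law has an atom at zero and positive variance. The open sets $\{\kappa_k/p\ne0\}$, for even $k\ge k_0$, thus cover the compact set. A finite subcover gives $k_1$ and $c$.

(b) For unit $t$, the variable $t\cdot Y$ is centered. Its cumulant of order $l\ge2$ is
\[
\kappa_l\sum_j\gamma_j^l(t\cdot d_j)^l+\mathbf1\{l=2\}\,t^\top\Sigma t.
\]
By (\ref{eq:class}b), these cumulants, and hence the moments, are bounded by constants depending on $l$.

We use the formula of \citet{Good}. Let $\omega=e^{2\pi i/k}$ and $X=\sum_{\ell=1}^k\omega^\ell Y_\ell$. The cumulants of $t\cdot X$ below order $k$ vanish, so $\E(t\cdot X)^k$ is $k$ times the $k$th cumulant of $t\cdot Y$. Hence $k^{-1}\operatorname{Re}f(X)$ has mean $\kappa_k\sum_j\gamma_j^kf(d_j)$. By Minkowski's inequality, its standard deviation is at most $C_k\|f\|_*$.

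Form independent copies from disjoint $k$-tuples, split them into $\lceil8y\rceil$ equal groups, and let $\widehat L_y(f)$ be the median of the group means. Chebyshev's and Hoeffding's inequalities give the bound. \qed

\subsection{Peak polynomials and localization}

\begin{lemma}\label{lem:peak}
For $0<\delta\le\theta$ there are an even integer $k(\delta)$ and a constant $C_\delta$ with the following property. Let $V$ be part of a dictionary satisfying \emph{(\ref{eq:class}a)}, and let the unit vector $v$ be farther than $\delta$ from every atom of $V$. Then some form $\phi$ of degree $k(\delta)$ has $\phi(v)=1$, $\phi|_V=0$ and $\|\phi\|_*\le C_\delta$.
\end{lemma}

\begin{proof}
Partition $V$ into $m$ classes, possibly empty, each containing at most one atom of each cluster of that dictionary. Let $V_0$ be one class together with $v$. Its members are more than $\delta$ apart. Choose an even $k_0\ge K$ with $(B+1)(1-\delta^2/2)^{k_0-K}\le1/2$. For $x\in V_0$, crowding gives
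\[
\sum_{y\in V_0\setminus\{x\}}(x\cdot y)^{k_0}\le1/2.
\]
The matrix $((x\cdot y)^{k_0})_{x,y\in V_0}$ therefore has an inverse of norm at most $2$ on $\ell^1$. So some form $\sum_{y\in V_0}a_y(y\cdot x)^{k_0}$ with $\sum|a_y|\le2$ equals one at $v$ and zero on the class. Multiply these $m$ forms, and put $k(\delta)=mk_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $L=2m^2$, $k_1=k(\theta)$, $k_2=mL^2k_1$ and $k_*=k_2+m+K$. For each pilot atom $v$ of $J$, Lemma~\ref{lem:peak} gives a form $\phi_v$ that equals one at $v$ and vanishes at all pilot atoms outside $J$. Define
\[
y_v(x)=\frac{(u\cdot v)^{k_1}\phi_v(x)}{(u\cdot x)^{k_1}},\qquad
\chi=1-\prod_{v\in J}(1-y_v^L)^L,\qquad H=(u\cdot x)^{k_2}\chi.
\]
The function $\chi$ is a polynomial of degree at most $mL^2$ in the $y_v$, and each of its monomials is divisible by some $y_v^L$. Hence $H$ is a form of degree $k_2$. It is a sum of boundedly many terms, each equal to some $\phi_v^L$ times a form of bounded norm. Set
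\[
f=H\cdot(u\cdot x)^{k-k_2-m}\,\psi.
\]
This form is linear in $\psi$ and has the stated norm. By homogeneity, take $\|\psi\|_*\le1$.

If a unit $x$ is within $\delta$ of a pilot atom outside $J$, then $|\phi_v(x)|\le C\delta$ for every $v\in J$. Thus $|f(x)|\le C\delta^L(u\cdot x)^K$.

If $x$ is within $\delta$ of some $v\in J$, then $|u\cdot x|\ge1/2$, all the $y_{v'}(x)$ are bounded, and $|y_v(x)-1|\le C\delta$. Thus $|\chi(x)-1|\le C\delta^L$, and
\[
|f(x)-(u\cdot x)^{k-m}\psi(x)|\le C\delta^L(u\cdot x)^K.
\]
Sum these bounds over the atoms of $D'$ and use (\ref{eq:class}a).
\end{proof}

\subsection{Exponential sums and power sums}

\begin{lemma}\label{lem:exp}
Let $M=2m^2$, and let $k_1,\dots,k_M$ be distinct integers in $[1,k']$. If $F(k)=\sum_{i=1}^Ma_iw_i^k$, with real $a_i$ and $w_i\in[(2g)^{-2},1]$, then $|F(0)|\le C_{k'}\max_i|F(k_i)|$.
\end{lemma}

\begin{proof}
The function $F$ solves $\prod_{i=1}^M(\partial-\log w_i)F=0$. By Rolle's theorem and induction, a nonzero solution has at most $M-1$ real zeros, even if some $w_i$ coincide. The linear map from $(F(0),\dots,F^{(M-1)}(0))$ to $(F(k_i))_i$ is therefore invertible. It depends continuously on $(w_i)$, which ranges over a compact set, and there are finitely many choices of $(k_i)$.
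\end{proof}

\begin{lemma}\label{lem:power}
Let $z,z'$ be lists of $h\le m$ points in a Euclidean unit ball, and let $\Delta=\Delta(z,z')$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item The lists can be matched within $C\Delta^{1/m}$.
\item If $F$ is smooth on a subspace of dimension at most $4m$ containing the lists, then $|\sum_jF(z_j)-\sum_jF(z'_j)|\le C\|F\|_{C^{7m}}\Delta$. The norm is taken on the ball of radius $2$.
\item If $z'$ lies in a subspace $W$, then every $z_j$ is within $C\sqrt\Delta$ of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lists span a space of dimension at most $2m$. A union bound over a random direction in it gives a unit $t$ with $|t\cdot(z_i-z'_j)|\ge c|z_i-z'_j|$ for all $i,j$. By Newton's identities, the monic polynomials with roots $t\cdot z_j$ and $t\cdot z'_j$ have coefficients within $C\Delta$. Ostrowski's theorem states that monic polynomials of degree $h$ with bounded coefficients differing by at most $\varepsilon$ have roots that can be matched within $C\varepsilon^{1/h}$ \citep[Appendix~A]{Ost}. Since $\Delta\le2m$, the claim follows.

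(b) For a unit $t$ and $\lambda\ge0$, interpolate $y\mapsto e^{i\lambda y}$ at the at most $2h$ distinct numbers $t\cdot z_j,t\cdot z'_j$. Newton's divided-difference formula gives a polynomial of degree below $2h$ with coefficients at most $C(1+\lambda)^{2h}$. Power sums of these degrees are polynomials in the first $h$. So the two sums of the plane wave $e^{i\lambda t\cdot x}$ differ by at most $C(1+\lambda)^{2m}\Delta$. Multiply $F$ by a cutoff equal to one on the unit ball, and apply Fourier inversion. The transform decays like $(1+\lambda)^{-7m}$, which suffices in dimension $4m$.

(c) For unit $t\perp W$, apply (b) to $(t\cdot x)^2$.
\end{proof}

\subsection{From power sums to divergence}

\begin{lemma}\label{lem:KL}
The following holds if $\theta$ is small enough in terms of $m,g,r$. Fix a standard nuisance. Suppose $D$ and $D'$ agree outside at most $3r$ disjoint groups of at most $m$ indices. Suppose that in each group the atoms of both lie within $m\theta$ of a unit vector $u$, with coordinates $z$ and $z'$. Then the laws of one training observation satisfy
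\[
\KL(\Pp_D\|\Pp_{D'})\le Cp^2\sum_{\rm groups}\Delta(z,z')^2.
\]
\end{lemma}

\begin{proof}
\emph{A bound for exchangeable coefficients.}
Let $\mathsf c\in\R^h$ be exchangeable, with $\|\mathsf c\|_1\le A$ and $p_0=\Pp(\mathsf c\ne0)$. Let $v_j,v'_j$ have norm at most $\rho\le1$. Put $X=\sum_j\mathsf c_jv_j$ and $X'=\sum_j\mathsf c_jv'_j$, and let $\zeta_0$ be standard Gaussian. We claim that
\begin{equation}\label{eq:chi}
\chi^2(X+\zeta_0\,\|\,X'+\zeta_0)\le C_{m,\rho}\,p_0^2\,e^{C_mA^2\rho^2}\Delta(v,v')^2.
\end{equation}
We may work in the span of the vectors, of dimension at most $2m$. Shift both laws by $\bar x=\E X'$. By Jensen's inequality, the second density is then at least $e^{-A^2\rho^2/2}$ times the standard Gaussian density. Expanding in Hermite polynomials bounds the divergence by
\[
e^{A^2\rho^2/2}\sum_{l\ge1}\frac1{l!}\big\|\E(X-\bar x)^{\otimes l}-\E(X'-\bar x)^{\otimes l}\big\|_F^2.
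\]

For unit $t$, the polynomial $F(y)=\E[\mathbf1\{\mathsf c\ne0\}(\mathsf c\cdot y-t\cdot\bar x)^l]$ is symmetric in $y\in\mathbb C^h$. It is therefore a polynomial in the elementary symmetric functions $e_i(y)$. On the polydisc $|e_i|\le(2h\rho)^i$, the root bound $|y_j|\le2\max_i|e_i|^{1/i}$ gives $|F|\le p_0(5hA\rho)^l$.

The lists $(t\cdot v_j)$ and $(t\cdot v'_j)$ have $|e_i|\le(h\rho)^i$, and their $e_i$ differ by at most $C\Delta(v,v')$. By Cauchy's estimate, their values of $F$ differ by at most $C_{m,\rho}\,p_0(5hA\rho)^l\Delta(v,v')$. This difference is the $l$th moment difference in direction $t$. By Banach's theorem, the Frobenius norm is at most $(2m)^{l/2}$ times its supremum over $t$. Summing the series proves \eqref{eq:chi}.

\emph{Reduction to one group.}
Since $\Sigma\succeq I/g$, each group can be given its own independent noise $\mathcal N_q(0,\nu I)$, with $\nu=1/(3rg)$. The remaining noise and atoms form an independent summand with the same law under both dictionaries. By data processing, it suffices to bound the divergence for each group separately.

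As $G$ is symmetric, we may choose signs so that $u\cdot d_j>0$ and $u\cdot d'_j>0$. The map $z\mapsto(u+z)/\sqrt{1+|z|^2}$ is smooth with dimension-free bounds. By Lemma~\ref{lem:power}(b), both $\Delta(d,d')$ and $\Delta(d-u,d'-u)$ are at most $C\Delta(z,z')$. Put $\mathsf c_j=I_jG_j/\sqrt\nu$.

If $|G|\le g$, apply \eqref{eq:chi} with $v_j=d_j$, $\rho=1$, $A=mg/\sqrt\nu$ and $p_0\le mp$.

If $p\ge1/g$, condition on the unordered values of $\mathsf c$. The vector remains exchangeable, and $u\sum_j\mathsf c_j$ becomes a common deterministic shift. Apply \eqref{eq:chi} with $v_j=d_j-u$, $\rho=m\theta$ and $A=\|\mathsf c\|_1$. By convexity, the divergence is at most
\[
C\Delta(z,z')^2\,\E\exp(C_mm^2\theta^2\|\mathsf c\|_1^2).
\]
The expectation is at most $2^m$ once $C_mm^3\theta^2/\nu\le g^{-2}$. Finally, $1\le g^2p^2$.
\end{proof}

\subsection{Testing and packing}

\begin{lemma}\label{lem:test}
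\emph{(a)} If $M\ge2$ laws have pairwise divergences at most $(\log M)/6$, every test errs with probability at least $1/3$ under one of them. So if their targets are more than $2\rho$ apart, every estimator errs by more than $\rho$ with probability at least $1/3$ under one of them.

\emph{(b)} Let $\vartheta_w$, for $w$ in the unit ball of $\R^e$, be sets of at most $h$ rays. Suppose they contain rays $v_w$ with $\varrho(v_w,v_{w'})\ge\lambda|w-w'|$. Then at least $4^e$ of the sets are pairwise at Hausdorff distance at least $\lambda/(8h)$.
\end{lemma}

\begin{proof}
Part (a) is Fano's inequality for $M\ge4$, and Le Cam's bound with Pinsker's inequality for $M=2,3$.

For (b), take a $1/(4h)$-separated subset of the ball with at least $(4h)^e$ points. If $d_H(\vartheta_w,\vartheta_{w'})<\lambda/(8h)$, then $v_{w'}$ is that close to a ray of $\vartheta_w$. Each ray is that close to at most one $v_{w'}$. Thus each $w$ conflicts with at most $h$ points, counting itself, and greedy selection keeps at least $(4h)^e/h\ge4^e$ points.
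\end{proof}

\end{document}
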